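\documentclass[10pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\AS}{\mathbb A_S}
\newcommand{\AG}{\mathbb A_S^{\mathrm G}}
\newcommand{\AU}{\mathbb A_S^{\mathrm U}}
\newcommand{\Ms}{\mathcal M_S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fd}{\mathfrak d}
\newcommand{\bk}{\mathbf k}

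\title[Exact decay rates under history truncation]{Exact Decay Rates for a Damped Beam with Truncated Boundary Memory, and the Logarithm Lost by Uniform $\mathbb P_1$ History Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We locate the dominant spectrum of a damped Euler--Bernoulli beam whose boundary memory, with kernel $b(1+t)^{-p}$ and $p>1$, is cut at a large history length $S$. We assume that the boundary damping is positive definite or has no cross term, and that there is distributed damping or the rotational spring satisfies $\delta^{(3)}L\le2$. The best decay rate with a prefactor independent of $S$ is known to have order $1/S$. We show that the true rate is $(p\log S+\log\log S+c+o(1))/S$, with an explicit constant $c$, and comes from a simple real eigenvalue. At time $\tau S$, with $\tau>0$ not an integer, the semigroup norm is asymptotic to a positive multiple of $S^{-p\lfloor\tau\rfloor}$. With distributed damping and uniform history meshes of step $h\le1$, the Hermite--$\mathbb P_1$ Galerkin scheme has neither property. Its rate is $(p+1)/(2(1+S))$ plus a correction of order $h^{1/3}S^{-4/3}$ determined by the first zero of the Airy function. It is thus too small by a factor of order $\log S$, even as the meshes are refined. Under the same assumptions, an upwind history scheme reproduces all three terms of the true rate.
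\end{abstract}

\maketitle

\section{Introduction}

In the framework of Dafermos \cite{Dafermos}, the past of a system with memory is stored in a weighted space and moves by right translation. This translation limits the decay of the whole system. Conti, Dell'Oro and Pata \cite{CDP} bound the coupled semigroup from below by it, and Bomisso \cite{BomissoTransfer} compares the two from both sides for polynomial kernels and weighted data. In computations the history is cut at a finite length $S$, an approximation studied in \cite{CMP}. The translation then vanishes identically after time $S$. It no longer says anything about the asymptotic decay rate.

Bomisso \cite{Bomisso} analyzed this truncation for a beam with boundary memory kernel $b(1+t)^{-p}$, together with a Galerkin scheme using cubic Hermite elements for the beam and continuous $\mathbb P_1$ elements for the history. Under distributed and boundary damping, and with the prefactor $M$ fixed, the best $\omega$ in a bound $Me^{-\omega t}$ has order $1/S$ for both generators \cite[Theorem~3.14]{Bomisso}. As noted there, these estimates do not locate eigenvalues. We ask where the dominant eigenvalues are, and whether the two generators, which share a time scale, also share a decay rate.

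They do not. Write $\omega(A)=-\lim_{t\to\infty}t^{-1}\log\|e^{tA}\|$. Under the damping conditions \eqref{eq:H0} and \eqref{eq:H1} below, which cover the stability theorems of \cite{Bomisso}, the truncated generator $\AS$ satisfies
\begin{equation}\label{eq:law}
 S\,\omega(\AS)=p\log S+\log\log S-\log(\gamma bg_0)+o(1),\quad\text{as }S\to\infty.
\end{equation}
Here $\gamma$ is the feedback gain and $g_0$ is the static tip compliance. The semigroup norm descends a staircase: for noninteger $\tau>0$, the quantity $S^{p\lfloor\tau\rfloor}\|e^{\tau S\AS}\|$ has a positive limit, equal to $(1-\tau)^{(p+1)/2}$ when $\tau<1$. This also gives the exact constant in the fixed-prefactor rate of \cite{Bomisso}. With distributed damping, large $S$ and a uniform history mesh of step $h\le1$, the Galerkin generator $\AG$ satisfies instead
\begin{equation}\label{eq:airy-law}
 \omega(\AG)=\frac{p+1}{2(1+S)}+\bigl(\varsigma_1+o(1)\bigr)\Bigl(\frac{\sqrt3\,(p+1)}{4}\Bigr)^{2/3}\frac{h^{1/3}}{(1+S)^{4/3}},\quad\text{as }h/S\to0,
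\end{equation}
on every beam mesh, where $-\varsigma_1=-2.338\ldots$ is the first zero of the Airy function. In the same setting, a first-order upwind treatment of the history obeys \eqref{eq:law}, even with $h=1$ and a single beam element.

Both mechanisms have relatives elsewhere. For queues and risk processes with truncated heavy tails, Asmussen and Pihlsg\aa rd \cite{AP} studied the Lundberg exponent at large truncation levels. It solves a scalar equation of the same type as the leading part of our characteristic equation. Staircases that count large jumps appear in the work of Jelenkovi\'c \cite{Jelenkovic} and Chakrabarty \cite{Chakrabarty}. We borrow from that field the splitting of a kernel into a short and a long part. The impulse response of the beam is not assumed positive, so the dominance of the real root and the operator norms need separate arguments. On the numerical side, grid waves of zero group velocity are classical \cite{Trefethen} and can destroy uniform observability \cite{IZ}. Liu \cite{Liu} recently constructed eigenpairs of this kind for a Hermite discretization of the Korteweg--de Vries equation. For delay equations, spline schemes can have weakly damped extraneous eigenvalues \cite{KS}, whereas the averaging scheme of Banks and Burns \cite{BB} preserves exponential stability \cite{Salamon}. In our problem the weight traps grid waves near the end of the history, where they are governed by the complex Airy operator on a half-line \cite{Almog}. We prove that these waves give the rightmost eigenvalues of the coupled scheme. To our knowledge, \eqref{eq:law}, \eqref{eq:airy-law} and the staircase are new for history semigroups.

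Section~\ref{sec:model} fixes the setting. Section~\ref{sec:truncation} proves \eqref{eq:law} and the staircase. Section~\ref{sec:fe} deals with the two discretizations.

\section{The beam with truncated boundary memory}\label{sec:model}

\subsection{The model and the history space}

Fix $L,b,\gamma>0$ and $p>1$. For $S>2$ we use the notation
\[
 \kappa(s)=b(1+s)^{-p},\qquad m=-\kappa',\qquad a=\frac{p+1}2\quad\text{and}\quad T=1+S.
\]
Thus $m(s)=pb(1+s)^{-2a}$. Throughout, $\zeta,\delta^{(1)},\delta^{(2)},\delta^{(3)}$ are nonnegative and satisfy
\begin{gather}
 4\gamma\delta^{(2)}>(\delta^{(1)})^2\quad\text{or}\quad\delta^{(1)}=0,\label{eq:H0}\\
 \zeta>0\quad\text{or}\quad\delta^{(3)}L\le2.\label{eq:H1}
\end{gather}
Constants $c,C>0$ are independent of $S$ and of all meshes. On $H_E^2=\{w\in H^2(0,L):w(0)=w'(0)=0\}$ define
\begin{align*}
 \fa(w,\phi)&=(w'',\phi'')_{L^2}+\delta^{(3)}w'(L)\overline{\phi'(L)},\\
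 \fd(v,\phi)&=\zeta(v,\phi)_{L^2}+\gamma v(L)\overline{\phi(L)}+\bigl(\delta^{(1)}v(L)+\delta^{(2)}v'(L)\bigr)\overline{\phi'(L)}.
\end{align*}
The beam driven by a tip force $u$ is
\begin{equation}\label{eq:beam}
 w_t=v,\qquad (v_t,\phi)_{L^2}+\fa(w,\phi)+\fd(v,\phi)=u\,\overline{\phi(L)},\quad\text{for all }\phi\in H_E^2.
\end{equation}
The truncated system of \cite{Bomisso} couples it to a history $z$ on $(0,S)$ through
\begin{equation}\label{eq:history}
 u=-\gamma\int_0^Smz\,ds,\qquad z_t+z_s=v(L)\quad\text{and}\quad z(t,0)=0.
\end{equation}
Let $\Ms=L^2((0,S),m\,ds)$, with inner product $(\cdot,\cdot)_m$. We write $X=(w,v)$, $U=(w,v,z)$ and
\[
 y=w(L),\qquad B^2=\fa(w,w),\qquad V=\|v\|_{L^2},\qquad\cD=\Real\fd(v,v).
\]
The energy norms are $\|X\|^2=B^2+V^2$ and $\|U\|^2=\|X\|^2+\gamma\|z\|_m^2$. The generator is
\[
 \AS U=(v,-w^{(4)}-\zeta v,v(L)-z').
\]
Its domain consists of the states with $w\in H^4\cap H_E^2$, $v\in H_E^2$, $z\in H^1(0,S)$, $z(0)=0$ and
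\[
 w''(L)+\delta^{(1)}v(L)+\delta^{(2)}v'(L)+\delta^{(3)}w'(L)=0,\qquad w'''(L)=\gamma v(L)-u.
\]
By \cite[Proposition~3.1 and Remark~3.5]{Bomisso}, $\AS$ has compact resolvent and generates a contraction semigroup, and classical solutions satisfy
\begin{equation}\label{eq:energy}
 \frac{d}{dt}\|U\|^2=-2\cD-\gamma m(S)|z(S)|^2-2a\gamma\int_0^S\frac{m|z|^2}{1+s}\,ds.
\end{equation}
We also use the static profile $k_0\in H_E^2$, defined by $\fa(k_0,\phi)=\overline{\phi(L)}$ for all $\phi\in H_E^2$. By \cite[Theorem~A.1]{Bomisso}, it is a real cubic polynomial with
\[
 g_0:=k_0(L)=\frac{L^3(4+\delta^{(3)}L)}{12(1+\delta^{(3)}L)}.
\]

\subsection{The beam without memory}

Let $A_0$ be the generator of \eqref{eq:beam} with $u=0$, and put $\bk=(k_0,0)$. Then \eqref{eq:beam} reads $X'=A_0(X-u\bk)$, and $y=\langle X,\bk\rangle$. Condition \eqref{eq:H0} gives
\begin{equation}\label{eq:traces}
 \zeta V^2+|v(L)|^2+|\delta^{(1)}v(L)+\delta^{(2)}v'(L)|^2\le C\cD.
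\end{equation}
Testing \eqref{eq:beam} with $v$, we get
\begin{equation}\label{eq:beam-energy}
 \frac d{dt}\|X\|^2=-2\cD+2\Real\bigl(u\overline{v(L)}\bigr)\le-\cD+C|u|^2.
\end{equation}
If $\zeta>0$, testing with $w$ shows that $K=\Real(v,w)_{L^2}$ satisfies
\begin{equation}\label{eq:K}
 K'=V^2-B^2-\Real\fd(v,w)+\Real(u\overline y)\le-\tfrac12B^2+C(\cD+|u|^2).
\end{equation}
A hat will denote the Laplace transform.

\begin{lemma}[Tip response]\label{lem:beam}
There are $\alpha>0$ and a real function $g$ with $e^{\alpha t}g\in L^1(\R_+)$ such that $\|e^{tA_0}\|\le Ce^{-2\alpha t}$ and the following hold.

\textup{(i)} For $\Real\lambda>-\alpha$, the vector $X_\lambda=\bk-\lambda(\lambda-A_0)^{-1}\bk$ solves $\lambda X_\lambda=A_0(X_\lambda-\bk)$, and $G(\lambda):=\langle X_\lambda,\bk\rangle=\widehat g(\lambda)$. Moreover $G(0)=g_0$, and $\Real(\lambda G(\lambda))\ge0$ for $\Real\lambda\ge0$.

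\textup{(ii)} Classical solutions of \eqref{eq:beam}--\eqref{eq:history} satisfy $y=y_0+g*u$, with $y_0(t)=\langle e^{tA_0}X(0),\bk\rangle$, and
\begin{equation}\label{eq:iss}
 \|X(t)\|\le Ce^{-\alpha(t-t_0)}\|X(t_0)\|+C\sup_{t_0\le r\le t}e^{-\alpha(t-r)}|u(r)|,\quad\text{for }t\ge t_0\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Exponential stability follows from the multipliers of \cite{Bomisso}. Let $u=0$. If $\zeta>0$, add a small multiple of $K$ to the energy. If $\zeta=0$, use instead $P=\Real(xw',v)_{L^2}$, for which
\[
 P'=-\tfrac12V^2-\tfrac32\|w''\|_{L^2}^2+\tfrac L2\bigl(|v(L)|^2+|w''(L)|^2\bigr)+\Real\Bigl(w'(L)\,\overline{w''(L)-L\gamma v(L)}\Bigr).
\]
After substituting the boundary condition for $w''(L)$, the coefficient of $|w'(L)|^2$ is $\delta^{(3)}(\delta^{(3)}L/2-1)\le0$. Hence $P'\le-c\|X\|^2+C\cD$ by \eqref{eq:traces}.

For $X_0\in D(A_0)$, the derivative of $\langle e^{tA_0}X_0,\bk\rangle$ is $v(L,t)$. By \eqref{eq:traces} and \eqref{eq:beam-energy}, its norm in $L^2(t,\infty)$ is at most $Ce^{-2\alpha t}\|X_0\|$. By density, $g=-\frac d{dt}\langle e^{tA_0}\bk,\bk\rangle$ exists weakly and obeys the same bound. Thus $e^{\alpha t}g\in L^1$ and $\widehat g=G$. The identity in \eqref{eq:beam-energy}, applied to $e^{\lambda t}X_\lambda$ and $u=e^{\lambda t}$, gives $\Real(\lambda G(\lambda))=\Real\lambda\,\|X_\lambda\|^2+\cD$. This proves (i).

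For a classical solution, $u\in C^1$ and $(X-u\bk)'=A_0(X-u\bk)-u'\bk$. Pair Duhamel's formula with $\bk$ and integrate by parts to obtain $y=y_0+g*u$. Next apply \eqref{eq:beam-energy} to the difference of $X$ and a free solution. Approximating $X(t_1)$ by elements of $D(A_0)$, we find
\[
 \|X(t_2)-e^{(t_2-t_1)A_0}X(t_1)\|^2\le C\int_{t_1}^{t_2}|u|^2\,dt.
\]
Telescoping over intervals of length at most one gives \eqref{eq:iss}.
\end{proof}

\section{History truncation and the true decay rate}\label{sec:truncation}

\subsection{The characteristic function}

For fixed $\theta\in(0,1)$, set
\begin{equation}\label{eq:split}
 m_1=m\mathbf 1_{(0,\theta S)},\qquad m_2=m\mathbf 1_{(\theta S,S)}\quad\text{and}\quad\sigma=\frac{3p}{4\theta}\,\frac{\log S}S.
\end{equation}
By concavity, $s/(\theta S)\le\log(1+s)/\log(1+\theta S)$ on $[0,\theta S]$. So $e^{\sigma s}\le(1+s)^{7p/8}$ there when $S$ is large, and dominated convergence gives
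\begin{equation}\label{eq:short}
 e^{\sigma s}m_1\longrightarrow m\quad\text{in }L^1(\R_+),\quad\text{as }S\to\infty.
\end{equation}

The next result will serve both the continuous system, for which $h=0$, and the upwind scheme, for which $h=S/N\le1$ with $N$ an integer. Put
\[
 e_0(\lambda,s)=e^{-\lambda s}\quad\text{and}\quad e_h(\lambda,s)=(1+h\lambda)^{-\lceil s/h\rceil},\quad\text{for }h>0.
\]

\begin{proposition}[The dominant zero]\label{prop:zero}
Let $\mathscr G$ be a family of holomorphic functions on a half-plane $\Real\lambda>-\alpha$, with $\alpha>0$, which are uniformly bounded and tend uniformly to zero as $|\lambda|\to\infty$. Suppose that each $G\in\mathscr G$ is real on the real axis, with $G(0)=g_0$ and $\Real(i\beta G(i\beta))\ge0$ for $\beta\in\R$. Then, for large $S$,
\begin{equation}\label{eq:Delta}
 \Delta(\lambda)=1+\gamma G(\lambda)\int_0^Sm(s)\bigl(1-e_h(\lambda,s)\bigr)\,ds
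\end{equation}
has a simple real zero $-\omega$ with
\[
 S\omega=p\log S+\log\log S-\log(\gamma bg_0)+o(1),
\]
and no other zero in $-\omega\le\Real\lambda\le0$. The threshold on $S$ and the remainder are uniform in $G$ and $h$.
\end{proposition}

\begin{proof}
Take $\theta=1/2$ and $\ell=\log S$. Let $\lambda=-x+i\beta$ with $0\le x\le\sigma=3p\ell/(2S)$. All estimates below are uniform in $G$ and $h$. The function $e_h(\cdot,s)$ is the Laplace transform of a probability measure, namely a point mass or a gamma law. Since $S\sigma^2\to0$, for $0<s\le S$ we have
\begin{equation}\label{eq:eh}
 |e_h(\lambda,s)|\le e_h(-x,s)=(1+o(1))e^{xs}\quad\text{and}\quad|e_h(\lambda,s)-e_h(i\beta,s)|\le e_h(-x,s)-1.
\end{equation}
Write $\Delta=D-\gamma GI$, where $I(\lambda)=\int_{S/2}^Sm\,e_h(\lambda,s)\,ds$.

\emph{The short part.} By \eqref{eq:short}, \eqref{eq:eh} and Cauchy's estimate for $G'$, we have $D(\lambda)=D_*(\beta)+o(1)$ uniformly, with
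\[
 D_*(\beta)=1+\gamma G(i\beta)\int_0^\infty m(s)\bigl(1-e_h(i\beta,s)\bigr)\,ds.
\]
Now $m(s)=\int_0^\infty re^{-rs}\,d\pi(r)$, with $d\pi=b\,r^{p-1}e^{-r}dr/\Gamma(p)$. Put $r_0=r$ and $r_h=(1-e^{-rh})/h$. Direct summation gives $\int_0^\infty re^{-rs}e_h(i\beta,s)\,ds=r_h/(i\beta+r_h)$. Hence
\begin{equation}\label{eq:Dstar}
 D_*(\beta)=1+\gamma\,i\beta G(i\beta)H(\beta),\quad\text{with}\quad H(\beta)=\int_0^\infty\frac{d\pi(r)}{i\beta+r_h}.
\end{equation}
As $1-e^{-r}\le r_h\le r$ and $p>1$, the function $H$ is uniformly bounded, and $\Real H\ge c$ on each bounded set. On such a set,
\[
 |D_*|=|H|\,|H^{-1}+\gamma i\beta G(i\beta)|\ge\Real H/|H|\ge c.
\]
For large $|\beta|$ we have $|D_*|\ge1/2$, because $G$ is small. Thus $|D|\ge c$ on the whole strip for large $S$. Also $D\to1$ and $G\to g_0$ when $\lambda=O(\ell/S)$.

\emph{The long part.} If $x\le3p\ell/(4S)$, then $|I|\le2\kappa(S/2)S^{3p/4}\to0$, so $\Delta\ne0$. Now write $\lambda=-\nu\ell/S$ with $p/2<\Real\nu<3p/2$. Let $\Pi(s)=1-\lambda\int_0^se_h(\lambda,r)\,dr$. This is $e^{-\lambda s}$ if $h=0$. Otherwise it is the piecewise linear function with $\Pi(jh)=(1+h\lambda)^{-j}$. In both cases $|\Pi(s)|\le2e^{xs}$, and integration by parts gives
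\[
 -\lambda I(\lambda)=\int_{S/2}^Sm\Pi'\,ds=m(S)\bigl(\Pi(S)+O(e^{xS}/\ell)\bigr).
\]
Moreover $\Pi(S)e^{\lambda S}\to1$ for bounded $\nu$. Therefore the holomorphic function
\[
 \Psi(\nu)=\frac{G(\lambda)}{g_0D(\lambda)}\cdot\frac{-\lambda I(\lambda)e^{\lambda S}}{m(S)}
\]
is uniformly bounded on $p/2<\Real\nu<3p/2$, is real for real $\nu$, and tends to $1$ locally uniformly. By construction,
\begin{equation}\label{eq:normal-form}
 \frac\Delta D=1-\Gamma_S\,\frac{\Psi(\nu)e^{\nu\ell}}\nu,\quad\text{with}\quad\Gamma_S=\frac{\gamma g_0Sm(S)}\ell.
\end{equation}

\emph{The real zero.} Put $\Lambda(\nu)=\log|\nu|-\ell\Real\nu-\log|\Psi(\nu)|-\log\Gamma_S$. On $[3p/4,5p/4]$ we have $\Delta/D=1-e^{-\Lambda}$, $\Lambda'=-\ell+O(1)$ and
\[
 \Lambda(\nu)=(p-\nu)\ell+\log\ell+\log\nu-\log(\gamma g_0pb)+o(1).
\]
So there is exactly one zero $\nu_S$ in this interval. It is simple, it tends to $p$, and $\omega=\nu_S\ell/S$ has the stated expansion.

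\emph{Dominance.} Let $\nu=\xi+i\eta$ be a zero with $3p/4\le\xi\le\nu_S$. By \eqref{eq:normal-form},
\[
 |\nu|\le C\Gamma_Se^{\nu_S\ell}=C\nu_S/\Psi(\nu_S)\le C.
\]
Thus $\nu$ lies in a fixed compact rectangle, on which the second derivatives of $\log|\Psi|$ tend to zero. Since $\log|\Psi|$ is even in $\eta$, we get $\log|\Psi(\nu)|-\log\Psi(\xi)=o(1)\eta^2$. On the other hand, $\log|\nu|-\log\xi\ge2c\eta^2$ there. Hence
\[
 0=\Lambda(\nu)\ge\Lambda(\xi)+c\eta^2.
\]
As $\Lambda(\xi)>0$ for $\xi<\nu_S$, this forces $\nu=\nu_S$.
\end{proof}

We next rewrite the system as a Volterra equation. Consider a classical solution with $\|U(0)\|\le1$. Extend $y$ to negative times by $y(-s)=y(0)-z(0,s)$ for $0<s<S$. Then
\begin{equation}\label{eq:characteristics}
 z(t,s)=y(t)-y(t-s).
\end{equation}
Put $m_S=m\mathbf 1_{(0,S)}$, $b_S=\int m_S$ and $y_-=y\mathbf 1_{(-S,0)}$. Let $f$ be the restriction of $m_S*y_-$ to $t\ge0$. It vanishes for $t\ge S$, and $|f|\le C$ because $m$ decreases. With convolutions on $\R_+$, Lemma~\ref{lem:beam} gives
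\begin{equation}\label{eq:volterra}
 y+\gamma g*(b_Sy-m_S*y)=y_0+\gamma g*f.
\end{equation}
Let $\mathscr W=\C\delta_0\oplus L^1(\R_+)$ be the convolution algebra whose unit is the Dirac mass $\delta_0$. We use the Paley--Wiener theorem \cite[Chapter~2, Theorem~4.1]{GLS}: for $\varphi\in L^1(\R_+)$, the element $\delta_0+\varphi$ is invertible in $\mathscr W$ if and only if $1+\widehat\varphi$ has no zero in $\Real\lambda\ge0$.

\begin{theorem}[Exact decay rate]\label{thm:rate}
Assume \eqref{eq:H0} and \eqref{eq:H1}. For large $S$, the number $-\omega(\AS)$ is an algebraically simple eigenvalue of $\AS$, and all other eigenvalues have smaller real part. The expansion \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
For $\Real\lambda>-\alpha$, the equation $(\lambda-\AS)U=(R_1,R_2,R_3)$ is equivalent to
\[
 X=uX_\lambda+(\lambda-A_0)^{-1}(R_1,R_2),\qquad
 z(s)=y(1-e^{-\lambda s})+\int_0^se^{-\lambda(s-r)}\bigl(R_3(r)-R_1(L)\bigr)\,dr,
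\]
together with $u=-\gamma\int_0^S mz$. Substitution reduces it to one scalar equation, whose left side is $\Delta(\lambda)u$, with $h=0$. Its right side is a bounded functional of $(R_1,R_2,R_3)$, holomorphic in $\lambda$. Thus the eigenvalues in this half-plane are the zeros of $\Delta$, and the eigenspaces are one-dimensional. A simple zero is a simple pole of the resolvent. There are no zeros with $\Real\lambda>0$, by dissipativity. Lemma~\ref{lem:beam} and the Riemann--Lebesgue lemma allow us to apply Proposition~\ref{prop:zero} to $\{G\}$. We obtain a strictly dominant simple eigenvalue $-\omega$, and $\omega(\AS)\le\omega$.

Fix $S$ so large that $\omega<\alpha$, and let $0<x<\omega$. Multiply \eqref{eq:volterra} by $e^{xt}$. The right side is bounded, and the symbol $\Delta(\lambda-x)$ has no zero in $\Real\lambda\ge0$. The Paley--Wiener theorem gives $|y(t)|\le C_{S,x}e^{-xt}$. By \eqref{eq:characteristics} and \eqref{eq:iss}, the same bound holds for $\|z(t)\|_m$, $|u(t)|$ and $\|X(t)\|$. By density, $\omega(\AS)\ge x$.
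\end{proof}

\subsection{The staircase of the semigroup norm}

On the time scale $S$ the beam responds statically. The next lemma shows that the tip displacement is then dominated by the smallest number of passages through the memory that can reach time $t$.

\begin{lemma}[Echoes of the prehistory]\label{lem:echo}
Fix an integer $k\ge1$ and $d\in(0,1)$, and put $Y_k=m_S^{*k}*y_-$. As $S\to\infty$,
\[
 y(t)=(\gamma g_0)^kY_k(t)+o(S^{p/2-kp})\quad\text{and}\quad Y_k(t)=O(S^{p/2-kp}),
\]
uniformly for $t\ge(k-1+d)S$ and for classical solutions with $\|U(0)\|\le1$.
\end{lemma}

\begin{proof}
Constants may depend on $k$ and $d$. Take $\theta=d/(4k)$ in \eqref{eq:split}, so that $e^{-\sigma dS/2}=S^{-3kp/2}$.

\emph{Inversion of the short part.} Let $W=\delta_0+\gamma g*(b_S\delta_0-m_1)$. Multiplication by $e^{\sigma t}$ respects convolution. By \eqref{eq:short}, $e^{\sigma t}W$ converges in $\mathscr W$ to $W_\infty=\delta_0+\gamma g*(b\delta_0-m)$. The symbol of $W_\infty$ is $1+\gamma\lambda G(\lambda)\widehat\kappa(\lambda)$. It has no zero in $\Real\lambda\ge0$, since there $\Real(\lambda G)\ge0$ and $\widehat\kappa(\lambda)=\int(\lambda+r)^{-1}d\pi(r)$ has positive real part. So $W_\infty$ is invertible. By continuity of inversion, $W$ is invertible for large $S$ and $e^{\sigma t}W^{-1}\to W_\infty^{-1}$. Put $\rho=\gamma W^{-1}*g$ and $y_1=W^{-1}*y_0$. Then
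\begin{equation}\label{eq:rho}
 e^{\sigma t}\rho\text{ converges in }L^1(\R_+),\qquad\int_0^\infty\rho\,dt\to\gamma g_0\quad\text{and}\quad|y_1(t)|\le Ce^{-\sigma t}.
\end{equation}
Equation \eqref{eq:volterra} becomes $y=y_1+\rho*f+\rho*m_2*y$. Since $y$ is bounded and $\|m_2\|_{L^1}\le CS^{-p}$,
\[
 y=\sum_{j\ge0}\rho^{*j}*m_2^{*j}*(y_1+\rho*f)\quad\text{in }L^\infty(\R_+).
\]

\emph{Negligible terms.} Let $t\ge(k-1+d)S$. The terms with $j\ge k$ sum to $O(S^{-kp})$. The measure $m_2^{*j}$ is supported in $[0,jS]$, and the bounded function $m_2^{*j}*f$ in $[0,(j+1)S]$. By \eqref{eq:rho}, the terms containing $y_1$ with $j\le k-1$, and those containing $f$ with $j\le k-2$, are $O(e^{-\sigma dS})$. Hence
\begin{equation}\label{eq:one-term}
 y(t)=(\rho^{*k}*Y)(t)+O(S^{-kp}),\quad\text{with}\quad Y=m_2^{*(k-1)}*f.
\end{equation}

\emph{The main term.} We have $\|y_-\|_{L^2}\le Cm(S)^{-1/2}\le CS^{a}$. On $[dS/2,\infty)$, the supremum and the total variation of $m_S$ are $O(S^{-2a})$. For $t,t'\ge dS/2$ this gives $\|m_S(t+\cdot)-m_S(t'+\cdot)\|_{L^2(\R_+)}\le CS^{-2a}|t-t'|^{1/2}$, and so
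\[
 |f(t)-f(t')|\le CS^{-p/2}(|t-t'|/S)^{1/2}.
\]
If $t\ge(k-1+d/2)S$ and $m_S(s_1)\cdots m_S(s_{k-1})f(t-\sum s_i)\ne0$, then every $s_i$ and $t-\sum s_i$ are at least $dS/2$. In this range of times, therefore, $Y=Y_k$ and
\begin{equation}\label{eq:holder}
 |Y(t)-Y(t')|\le CS^{p/2-kp}(|t-t'|/S)^{1/2}.
\end{equation}
As $Y_k$ vanishes for $t\ge kS$, the bound on $Y_k$ follows. Finally, for $t\ge(k-1+d)S$, split
\[
 \int_0^\infty\rho^{*k}(r)\bigl(Y(t-r)-Y(t)\bigr)\,dr
\]
at $r=dS/2$. The outer part is $O(e^{-\sigma dS/2})$, since $Y$ is bounded. The inner part is $o(S^{p/2-kp})$ by \eqref{eq:holder}, because \eqref{eq:rho} implies $\int|\rho^{*k}(r)|\min\{1,(r/S)^{1/2}\}\,dr\to0$. Now use \eqref{eq:one-term} and $\int\rho^{*k}\to(\gamma g_0)^k$.
\end{proof}

Let $n(r)=r^{-p-1}\mathbf 1_{(0,1)}(r)$. For $k\ge1$ and $k<\tau<k+1$, let $\mathcal K_\tau$ be the integral operator on $L^2(0,1)$ with kernel
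\[
 \mathcal K_\tau(r,r')=(r'/r)^a\,n^{*k}(\tau-r+r').
\]
Only arguments larger than $\tau-k$ enter the convolution, and the kernel vanishes unless $r\ge\tau-k+r'$. So the kernel is bounded, nonnegative and not zero almost everywhere.

\begin{theorem}[Staircase]\label{thm:staircase}
Assume \eqref{eq:H0} and \eqref{eq:H1}. For every integer $k\ge0$ and every $\tau\in(k,k+1)$,
\[
 \lim_{S\to\infty}S^{kp}\|e^{\tau S\AS}\|=
 \begin{cases}(1-\tau)^a,&k=0,\\[1mm](\gamma g_0pb)^k\|\mathcal K_\tau\|,&k\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}
Put $d=\tau-k$ and $t=\tau S$. By density it suffices to estimate classical solutions with $\|U(0)\|\le1$. Let $t'\ge(k+d/2)S$. Lemma~\ref{lem:echo} with $k+1$ in place of $k$, and \eqref{eq:characteristics}, give
\begin{equation}\label{eq:recent}
 |y(t')|+|z(t',s)|\le CS^{-p/2-kp},\quad\text{for }s\le dS/4.
\end{equation}
If $k\ge1$, the lemma also gives $|z(t',s)|\le CS^{p/2-kp}$ for all $s$. Since $\int_{dS/4}^Sm\le CS^{-p}$, we obtain $\|z(t')\|_m\le CS^{-kp}$. For $k=0$ this follows from contractivity. By \eqref{eq:recent} and Cauchy--Schwarz, $|u(t')|\le CS^{-p/2-kp}$. Then \eqref{eq:iss} gives $\|X(t)\|=o(S^{-kp})$, and only the history matters.

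Let $k=0$. The difference $z(t,s)-\mathbf 1_{\{s>t\}}z(0,s-t)$ is $O(S^{-p/2})$ for $s\le dS/4$ and $O(1)$ elsewhere. Its norm in $\Ms$ tends to zero. The translation by $t$ has norm $((T-t)/T)^a$ on $\Ms$, and this tends to $(1-\tau)^a$.

Let $k\ge1$. Since $Y_k(t-s)=0$ for $s\le dS$, Lemma~\ref{lem:echo} and \eqref{eq:recent} show that, up to $o(S^{-kp})$ in $\Ms$,
\[
 z(t,s)=(\gamma g_0)^k\int_0^Sm_S^{*k}(t-s+s')\bigl(z(0,s')-y(0)\bigr)\,ds'.
\]
For $x\ge k-1+d$ we have $m_S^{*k}(Sx)=(pb)^kS^{-kp-1}n^{*k}(x)(1+O(S^{-1}))$. The contribution of $y(0)$ is thus $O(S^{-kp})$ pointwise and is supported in $s\ge dS$. Its norm is $o(S^{-kp})$. Conjugate the remaining operator by the unitary map $z\mapsto(Sm(Sr))^{1/2}z(Sr)$ from $\Ms$ to $L^2(0,1)$. Its kernel becomes
\[
 (\gamma g_0pb)^kS^{-kp}\Bigl(\frac{1+Sr'}{1+Sr}\Bigr)^an^{*k}(\tau-r+r')\bigl(1+O(S^{-1})\bigr).
\]
After multiplication by $S^{kp}$, this converges uniformly to $(\gamma g_0pb)^k\mathcal K_\tau(r,r')$.
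\end{proof}

For $M>1$, let $\omega(A;M)$ be the largest $\omega$ such that $\|e^{tA}\|\le Me^{-\omega t}$ for all $t\ge0$.

\begin{corollary}[Exact rate with a fixed prefactor]\label{cor:prefactor}
Assume \eqref{eq:H0} and \eqref{eq:H1}, and let $M>1$. As $S\to\infty$, $S\,\omega(\AS;M)$ tends to the unique $\Omega_M>a$ with $(a/\Omega_M)^ae^{\Omega_M-a}=M$.
\end{corollary}

\begin{proof}
The functions $F_S(\tau)=\|e^{\tau S\AS}\|$ are nonincreasing. By Theorem~\ref{thm:staircase}, they therefore converge to $(1-\tau)^a$ uniformly on $[0,1]$. Fix $\Omega>a$. For $\tau\ge1$ and large $S$, we have $F_S(\tau)e^{\Omega\tau}\le(F_S(1)e^{2\Omega})^{\lfloor\tau\rfloor}\le1$. Hence
\[
 \sup_{\tau\ge0}F_S(\tau)e^{\Omega\tau}\longrightarrow\max_{0\le\tau\le1}(1-\tau)^ae^{\Omega\tau}=(a/\Omega)^ae^{\Omega-a}.
\]
The limit increases strictly from $1$ to $\infty$ with $\Omega$, and the claim follows.
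\end{proof}

\section{Finite elements}\label{sec:fe}

In this section $\zeta>0$. Let $V_{h_x}\subset H_E^2$ be the space of $C^1$ piecewise cubics on an arbitrary beam mesh. Let $V_h^s$ be the space of continuous piecewise linear functions on a mesh of $[0,S]$ that vanish at $0$. The Galerkin generator $\AG$ of \cite{Bomisso} acts on $V_{h_x}\times V_{h_x}\times V_h^s$, with the energy norm. It is defined by \eqref{eq:beam} for $\phi\in V_{h_x}$, with $u$ as in \eqref{eq:history}, and by
\begin{equation}\label{eq:galerkin}
 (z_t+z_s-v(L),\eta)_m=0,\quad\text{for all }\eta\in V_h^s.
\end{equation}
Since $v$, $w$ and $z$ are admissible test functions, \eqref{eq:energy}, \eqref{eq:beam-energy} and \eqref{eq:K} remain valid.

\subsection{A Lyapunov functional with the sharp constant}

The smallest damping rate of the history in \eqref{eq:energy} is $a/T$, and it is attained at $s=S$. The excess dissipation is measured by
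\[
 \cN=m(S)|z(S)|^2+\frac{2a}T\int_0^S\frac{S-s}{1+s}\,m|z|^2\,ds.
\]
To retain the full rate $a/T$, we add a first moment of the history to the functional used in \cite[Theorem~3.14]{Bomisso}.

\begin{proposition}\label{prop:lyapunov}
Assume \eqref{eq:H0} and $\zeta>0$. There is $S_0$ such that, for $S\ge S_0$ and arbitrary meshes, some Hermitian form $F$ satisfies $|F(U)-\|U\|^2|\le C\|U\|^2/T$ and, along Galerkin solutions,
\begin{equation}\label{eq:lyapunov}
 F'+\frac{2a}TF\le-\frac{B^2}T-\cD-\frac\gamma2\cN.
\end{equation}
In particular, $\|e^{t\AG}\|\le(1+C/T)e^{-at/T}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Let $\mathscr L=d/dt+2a/T$. By \eqref{eq:energy},
\begin{equation}\label{eq:L-energy}
 \mathscr L\|U\|^2=\frac{2a}T(B^2+V^2)-2\cD-\gamma\cN.
\end{equation}
The function $\eta(s)=s/S$ belongs to every space $V_h^s$. Put $\xi=(z-y,\eta)_m$. Since $p>1$, we have $\int_0^\infty(1+s)m<\infty$. Hence $\int_0^Sm\eta\le C/T$ and, by Cauchy--Schwarz,
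\[
 \int_0^Sm(1-\eta)|z|\,ds\le C\cN^{1/2}.
\]
It follows that
\begin{equation}\label{eq:u-xi}
 |u|\le C\bigl(|\xi|+\cN^{1/2}+B/T\bigr)\quad\text{and}\quad|\xi|^2\le C\|U\|^2/T.
\end{equation}
Equation \eqref{eq:galerkin} gives $\xi'=-m(S)z(S)+\int_0^S(m\eta)'z\,ds$. Here
\[
 \frac{(m\eta)'}m=\Bigl(\frac1S-\frac{2a}T\Bigr)\eta+(1-\eta)\Bigl(\frac1S-\frac{2as}{(1+s)T}\Bigr).
\]
As $m(S)^{1/2}\le C/T$, we obtain
\[
 \xi'=\Bigl(\frac1S-\frac{2a}T\Bigr)\xi+O\Bigl(\frac{\cN^{1/2}}T+\frac B{T^2}\Bigr).
\]
Because $a>1$, we have $1/S-a/T\le-c/T$ for large $S$. Young's inequality, \eqref{eq:K} and \eqref{eq:u-xi} then give constants $c_0,C_0>0$ with
\[
 \mathscr L|\xi|^2\le-\frac{c_0}T|\xi|^2+\frac CT\Bigl(\cN+\frac{B^2}{T^2}\Bigr)\quad\text{and}\quad
 \mathscr LK\le-\frac{B^2}4+C_0\bigl(\cD+\cN+|\xi|^2\bigr).
\]
Set $F=\|U\|^2+(8a+8)(K/T+C_0|\xi|^2/c_0)$. By \eqref{eq:u-xi}, $F=(1+O(1/T))\|U\|^2$. Adding the last two inequalities to \eqref{eq:L-energy} with these coefficients, and using $V^2\le C\cD$, we find
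\[
 \mathscr LF\le-\Bigl(\frac2T-\frac C{T^3}\Bigr)B^2-\Bigl(2-\frac CT\Bigr)\cD-\Bigl(\gamma-\frac CT\Bigr)\cN.
\]
This implies \eqref{eq:lyapunov} for large $S$.
\end{proof}

\subsection{The boundary layer at the end of the history}

From now on the history mesh is uniform, with step $h=S/N\le1$. In this subsection $S\ge S_0$, and the nodes are numbered from the outflow end. Set
\[
 \varepsilon=(h/T)^{1/3},\qquad s_n=S-nh,\qquad x_n=\varepsilon^2n\quad\text{and}\quad\lambda(\mu)=\frac{i\sqrt3}h-\frac aT+\frac{\varepsilon\mu}T.
\]
Thus $S-s_n=\varepsilon Tx_n$. Let $\varphi_n$ be the hat function at $s_n$.

Consider any sequence of lengths and meshes along which $\varepsilon\to0$. The length $S$ may stay bounded or not. Along it, let $\lambda$, $U$ and $R=(R_1,R_2,R_3)$ satisfy
\begin{equation}\label{eq:approx}
 (\lambda-\AG)U=R,\qquad\|U\|\le C,\qquad\|R\|\le C\varepsilon/T\quad\text{and}\quad h\lambda=i\Theta-a\varepsilon^3+\chi\varepsilon^4,
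\end{equation}
where $\Theta\ge0$, and $\chi$ is real and bounded. Define
\[
 \varrho=\sqrt{9+\Theta^2},\qquad q=\frac{-\Theta+3i}\varrho,\qquad r=R_3-R_1(L)\quad\text{and}\quad r_n=\frac{(r,\varphi_n)_m}{(hm(s_n))^{1/2}},\quad\text{for }0\le n<N.
\]
Note that $|q|=1$. On each cell $m$ varies by a factor at most $2^{p+1}$. So $\|\eta\|_m^2$ is uniformly comparable to $\sum hm(s_n)|\eta(s_n)|^2$ for piecewise linear $\eta$, cell by cell, and $\|(r_n)\|_{\ell^2}\le C\|R\|$.

\begin{lemma}[Airy limit]\label{lem:airy}
Assume \eqref{eq:approx}.

\textup{(i)} If $\|U\|=1$, then $\Theta=\sqrt3+O(\varepsilon^4)$. That is, $\lambda=\lambda(\mu)$ with $\mu$ bounded.

\textup{(ii)} Suppose that $\lambda=\lambda(\mu)$ with $\mu\to\mu_*$. Suppose also that $r_n=\varepsilon^2T^{-1}q^n\vartheta(x_n)$ up to an error $o(\varepsilon/T)$ in $\ell^2$, for a fixed $\vartheta\in C_c((0,\infty))$. Then there is $\Phi\in L^2(\R_+)\cap C^2([0,\infty))$ such that
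\begin{equation}\label{eq:airy}
 \Phi''=-\frac{i\sqrt3}2(\mu_*+ax)\Phi+i\sqrt3\,\vartheta\quad\text{and}\quad\Phi(0)=0.
\end{equation}
If $\|U\|=1$, one can take $\Phi\ne0$.
\end{lemma}

\begin{proof}
\emph{Localization.} Inequality \eqref{eq:lyapunov} at $t=0$ is an inequality between quadratic forms in $U$. Inserting $\AG U=\lambda U-R$ and $\Real\lambda+a/T=\chi\varepsilon/T$, we get $B^2/T+\cD+\cN\le C\varepsilon/T$. Hence, for each fixed $A\ge1$,
\[
 \|X\|^2+|y|^2\le C\varepsilon,\qquad hm(S)|z(S)|^2\le C\varepsilon^4\quad\text{and}\quad\int_0^{S-A\varepsilon T}m|z|^2\,ds\le\frac CA.
\]
Constants that depend on $A$ will carry a subscript. Define $Z_n$ and $Y_n$ by
\[
 Z_n=q^nY_n=(hm(s_n))^{1/2}\bigl(z(s_n)-y\bigr).
\]
Then $\sum|Y_n|^2\le C$ and $|Y_0|\le C\varepsilon^2$, where we used $hm(S)\le C\varepsilon^3$. If $\|U\|=1$, then $\gamma\|z-y\|_m^2\to1$, so there is a fixed $A_0$ such that, for small $\varepsilon$,
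\begin{equation}\label{eq:mass}
 \sum_{0<x_n\le A_0}|Y_n|^2\ge c.
\end{equation}
Since $v(L)=\lambda y-R_1(L)$, the history equation is
\begin{equation}\label{eq:rows}
 \bigl(\lambda(z-y)+(z-y)',\eta\bigr)_m=(r,\eta)_m,\quad\text{for all }\eta\in V_h^s.
\end{equation}
In case (i), take $\eta=z$. The inverse inequality $\|z'\|_m\le Ch^{-1}\|z\|_m$ and $y\to0$ give $|h\lambda|\le C$. So $\Theta$ is bounded in both cases.

\emph{The recurrence.} Let $0<x_n\le3A$, and put
\[
 e_n=\frac{ah}{1+s_n}=a\varepsilon^3+a\varepsilon^4x_n+O_A(\varepsilon^5).
\]
For $|t|\le1$ we have $m(s_n+ht)=m(s_n)(1-2e_nt+O(\varepsilon^6))$. Integration over the two cells at $s_n$ gives the following values, up to $O(\varepsilon^6)$:
\[
\begin{array}{c|ccc}
 j&n-1&n&n+1\\\hline
 h^{-1}(m(s_j)m(s_n))^{-1/2}(\varphi_j,\varphi_n)_m&1/6&2/3&1/6\\
 (m(s_j)m(s_n))^{-1/2}(\varphi_j',\varphi_n)_m&1/2+e_n/6&2e_n/3&-1/2+e_n/6
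\end{array}
\]
Write $Y_n^*=|Y_{n-1}|+|Y_n|+|Y_{n+1}|$. Taking $\eta=\varphi_n$ in \eqref{eq:rows}, we obtain
\[
 (h\lambda+e_n)(Z_{n-1}+4Z_n+Z_{n+1})+3(Z_{n-1}-Z_{n+1})=6hr_n+O(\varepsilon^6)Y_n^*.
\]
The choice of $q$ ensures that $(i\Theta+3)\overline q=(i\Theta-3)q=-i\varrho$. With $E=4\Theta/\varrho$, the equation becomes
\begin{equation}\label{eq:recurrence}
 Y_{n-1}-EY_n+Y_{n+1}=f_n,
\end{equation}
where
\begin{equation}\label{eq:fn}
 f_n=\frac i\varrho\Bigl[6hq^{-n}r_n-\varepsilon^4(\chi+ax_n)\bigl(\overline qY_{n-1}+4Y_n+qY_{n+1}\bigr)\Bigr]+O_A(\varepsilon^5)Y_n^*.
\end{equation}
In particular, $\sum_{0<x_n\le3A}|f_n|^2\le C_A\varepsilon^8$. The test function $\varphi_0$ gives
\[
 (2i\Theta+3)Z_0+(i\Theta-3)Z_1=6hr_0+O(\varepsilon^3)(|Z_0|+|Z_1|),
\]
so $|Y_1|\le C\varepsilon^2$ as well.

Let $\psi_n=\min\{1,(2-x_n/A)_+\}$. Put $\widetilde Y_0=0$ and $\widetilde Y_n=\psi_nY_n$ for $n\ge1$. Multiply \eqref{eq:recurrence} by $\psi_n^2\overline{Y_n}$, sum over $n\ge1$ and take real parts. This gives
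\begin{equation}\label{eq:cutoff}
\begin{aligned}
 &\sum_{n\ge0}|\widetilde Y_{n+1}-\widetilde Y_n|^2+(E-2)\sum_{n\ge1}|\widetilde Y_n|^2\\
 &\qquad=\Real\Bigl(Y_0\overline{Y_1}+\sum_{n\ge1}(\psi_{n+1}-\psi_n)^2Y_n\overline{Y_{n+1}}-\sum_{n\ge1}\psi_n^2f_n\overline{Y_n}\Bigr)\le C_A\varepsilon^4.
\end{aligned}
\end{equation}

\emph{Proof of \textup{(i)}.} If $E\ge2$, then \eqref{eq:mass} and \eqref{eq:cutoff} give $E-2\le C\varepsilon^4$. Suppose that $d=2-E>0$, and consider
\[
 Q_n=|Y_n|^2+|Y_{n+1}|^2-E\Real(Y_n\overline{Y_{n+1}})=\frac E2|Y_{n+1}-Y_n|^2+\frac d2\bigl(|Y_n|^2+|Y_{n+1}|^2\bigr).
\]
Since $E\ge0$, we have $Q_n\ge\frac12|Y_{n+1}-Y_n|^2$. By \eqref{eq:recurrence}, $Q_n-Q_{n-1}=\Real((Y_{n+1}-Y_{n-1})\overline{f_n})$. Therefore $|\sqrt{Q_n}-\sqrt{Q_{n-1}}|\le\sqrt2\,|f_n|$. By Cauchy--Schwarz, $\sqrt{Q_n}$ varies by at most $C_A\varepsilon^3$ on $0<x_n\le A$.

Let $A\ge A_0$. By \eqref{eq:mass}, some $Q_n$ in this range is at least $cd\varepsilon^2/A_0$. By \eqref{eq:cutoff}, the sum of the $Q_n$ over $n\ge1$ with $x_{n+1}\le A$ is at most $Cd+C_A\varepsilon^4$. So one of them is at most $Cd\varepsilon^2/A+C_A\varepsilon^6$. Consequently
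\[
 (cd/A_0)^{1/2}\le(Cd/A)^{1/2}+C_A\varepsilon^2.
\]
Fixing $A$ large gives $d\le C\varepsilon^4$. Thus $E=2+O(\varepsilon^4)$ in all cases. The map $\Theta\mapsto E$ is strictly increasing, with value $2$ and derivative $\sqrt3/2$ at $\sqrt3$. This proves (i).

\emph{Proof of \textup{(ii)}.} Now $\chi\to\Real\mu_*$ and $\varepsilon^{-4}(E-2)\to(\sqrt3/2)\Imag\mu_*$. Also $\varrho\to2\sqrt3$ and $\overline q+4+q\to3$. Let $\Phi_\varepsilon$ be the piecewise linear function with $\Phi_\varepsilon(x_n)=Y_n/\varepsilon$. Its norm in $L^2(0,x_N)$ is bounded, $x_N\to\infty$, and $\Phi_\varepsilon(0)\to0$. By \eqref{eq:cutoff} and the bounds on $Y_0,Y_1$, it is bounded in $H^1(0,A)$ for each $A$. A subsequence therefore converges locally uniformly to some $\Phi\in L^2(\R_+)$ with $\Phi(0)=0$.

Multiply \eqref{eq:recurrence} by $\varepsilon^{-3}\phi(x_n)$, with $\phi\in C_c^\infty((0,\infty))$. Sum over $n$ and move the second difference onto $\phi$. The main part of $hq^{-n}r_n$ is $\varepsilon^5\vartheta(x_n)$, and its error contributes $o(1)$ by Cauchy--Schwarz. By \eqref{eq:fn}, the Riemann sums converge to the weak form of
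\[
 \Phi''-\frac{\sqrt3}2(\Imag\mu_*)\Phi=\frac i{2\sqrt3}\bigl(6\vartheta-3(\Real\mu_*+ax)\Phi\bigr).
\]
This is \eqref{eq:airy}, and it implies $\Phi\in C^2([0,\infty))$. If $\|U\|=1$, then $\Phi\ne0$ by \eqref{eq:mass}.
\end{proof}

We recall two facts from \cite[Chapter~9]{NIST}. The zeros $-\varsigma_1>-\varsigma_2>\cdots$ of $\Ai$ are all real and negative. In closed subsectors of $|\arg x|<\pi/3$, the function $\Ai$ decays exponentially and every independent solution of Airy's equation grows exponentially. Put $c_*=(\sqrt3a/2)^{1/3}e^{-i\pi/6}$, so that $c_*^3=-i\sqrt3a/2$. For $\vartheta=0$, the solutions of the differential equation in \eqref{eq:airy} that are square integrable at infinity are then the multiples of $\Ai(c_*(x+\mu_*/a))$. This function vanishes at $x=0$ exactly when $\mu_*$ is one of the numbers
\begin{equation}\label{eq:muj}
 \mu_j=-a\varsigma_j/c_*,\quad\text{for which}\quad\Real\mu_j=-\varsigma_j(\sqrt3a/2)^{2/3}.
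\end{equation}

\begin{theorem}[Exact decay rate of the Galerkin scheme]\label{thm:galerkin}
Assume \eqref{eq:H0} and $\zeta>0$. Let $S\ge S_0$, and let the history mesh be uniform with $h\le1$. Then
\[
 T\,\omega(\AG)=a+\varsigma_1(\sqrt3a/2)^{2/3}\varepsilon+o(\varepsilon),\quad\text{as }\varepsilon=(h/T)^{1/3}\to0,
\]
uniformly in $S$, $h$ and the beam mesh. This is \eqref{eq:airy-law}. Up to conjugation, every rightmost eigenvalue equals $\lambda(\mu_1+o(1))$.
\end{theorem}

\begin{proof}
It suffices to argue along an arbitrary sequence with $\varepsilon\to0$. Let $\mathbb D$ be a closed disc centered at $\mu_1$ that contains no other $\mu_j$.

\emph{Resolvent bound.} We claim that, for small $\varepsilon$,
\begin{equation}\label{eq:circle}
 \|(\lambda(\mu)-\AG)^{-1}\|\le CT/\varepsilon,\quad\text{for all }\mu\in\partial\mathbb D.
\end{equation}
Otherwise, along a subsequence, there are $\mu\to\mu_*\in\partial\mathbb D$ and unit vectors $U$ with $\|R\|=o(\varepsilon/T)$. Lemma~\ref{lem:airy}(ii) gives a nonzero solution of \eqref{eq:airy} with $\vartheta=0$. This contradicts \eqref{eq:muj}.

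\emph{Existence of an eigenvalue.} Suppose that $\lambda(\mathbb D)$ contains no eigenvalue along a subsequence. By the maximum principle, \eqref{eq:circle} then holds at $\mu=\mu_1$. Let $\Phi_1(x)=\Ai(c_*x-\varsigma_1)$, and choose $\vartheta\in C_c((0,\infty))$ with $\int\vartheta\Phi_1\ne0$. Take $\lambda=\lambda(\mu_1)$ and $R=(0,0,R_3)$, where $R_3\in V_h^s$ is determined by $r_n=\varepsilon^2T^{-1}q^n\vartheta(x_n)$. Expanding $R_3$ in hat functions gives $\|R_3\|_m^2\le C\|(r_n)\|_{\ell^2}\|R_3\|_m$. Hence $\|R\|\le C\varepsilon/T$, and $U=(\lambda-\AG)^{-1}R$ is bounded. Lemma~\ref{lem:airy}(ii) yields a solution $\Phi\in L^2(\R_+)$ of \eqref{eq:airy} with $\mu_*=\mu_1$. It satisfies
\[
 (\Phi'\Phi_1-\Phi\Phi_1')'=i\sqrt3\,\vartheta\Phi_1.
\]
The Wronskian vanishes at $0$. It also vanishes beyond the support of $\vartheta$, where $\Phi$ is a multiple of $\Phi_1$. Thus $\int\vartheta\Phi_1=0$, a contradiction. As $\mathbb D$ is arbitrarily small, $\AG$ has an eigenvalue $\lambda(\mu_1+o(1))$.

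\emph{Dominance.} Let $\lambda$ be a rightmost eigenvalue. The scheme has real coefficients, so we may assume $\Imag\lambda\ge0$. The previous step and Proposition~\ref{prop:lyapunov} show that $\chi=(T\Real\lambda+a)/\varepsilon$ lies between $\Real\mu_1-o(1)$ and $0$. Apply Lemma~\ref{lem:airy} to a unit eigenvector. By (i), $\lambda=\lambda(\mu)$ with $\mu$ bounded. By (ii), each limit point of $\mu$ is some $\mu_j$. Its real part is at least $\Real\mu_1$, so $j=1$.
\end{proof}

\begin{corollary}[The lost logarithm]\label{cor:loss}
Under the assumptions of Theorem~\ref{thm:galerkin}, fix $\tau\ge0$ and $M>1$. As $S\to\infty$, uniformly in $h\le1$ and in the beam mesh,
\[
 \frac{\omega(\AS)}{\omega(\AG)}\sim\frac{2p}{p+1}\log S,\qquad\|e^{\tau S\AG}\|\to e^{-a\tau}\quad\text{and}\quad S\,\omega(\AG;M)\to a<\Omega_M.
\]
For each fixed large $S$, $\omega(\AG)\to a/(1+S)<\omega(\AS)$ as $h\to0$, whatever the beam meshes.
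\end{corollary}

\begin{proof}
Either of the limits $S\to\infty$ and $h\to0$ forces $\varepsilon\to0$. Combine Theorems~\ref{thm:rate} and \ref{thm:galerkin} with
\[
 e^{-\omega(\AG)t}\le\|e^{t\AG}\|\le(1+C/T)e^{-at/T}.\qedhere
\]
\end{proof}

\subsection{Recovery of the rate by upwinding}

Keep the Hermite beam space, and let the history be constant, equal to $z_j$, on each cell $((j-1)h,jh)$. Keep the energy norm and the formula for $u$. Replace \eqref{eq:galerkin} by the averaging scheme of \cite{BB},
\[
 \frac{dz_j}{dt}=v(L)-\frac{z_j-z_{j-1}}h,\quad\text{for }1\le j\le N,\quad\text{with }z_0=0.
\]
Let $\AU$ be the resulting generator.

\begin{theorem}[Exact decay rate of the upwind scheme]\label{thm:upwind}
Assume \eqref{eq:H0} and $\zeta>0$. The conclusions of Theorem~\ref{thm:rate} hold for $\AU$, uniformly in $h=S/N\le1$ and in the beam mesh. In particular, $\omega(\AU)-\omega(\AS)=o(1/S)$ as $S\to\infty$.
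\end{theorem}

\begin{proof}
The cell integrals $M_j$ of $m$ decrease with $j$. Therefore
\[
 2\Real\sum_jM_j(z_j-z_{j-1})\overline{z_j}\ge\sum_jM_j\bigl(|z_j|^2-|z_{j-1}|^2\bigr)\ge0.
\]
The coupling terms cancel in the energy balance, so $\AU$ is dissipative.

The cubic $k_0$ belongs to $V_{h_x}$, as observed in \cite{Bomisso}. So the discrete beam again has the form $X'=A_0(X-u\bk)$, where $A_0$ now denotes the Hermite generator without memory. Define $X_\lambda$ and $G$ from it as in Lemma~\ref{lem:beam}. By \eqref{eq:traces}--\eqref{eq:K}, for a small fixed $c_1>0$ the form $F_0=\|X\|^2+c_1K$ is equivalent to $\|X\|^2$ and satisfies
\[
 F_0'\le-4\alpha F_0-c|v(L)|^2+C|u|^2,
\]
with some $\alpha>0$ independent of the mesh. Taking $u=0$ shows that $G$ is holomorphic in $\Real\lambda>-\alpha$. Taking $X=e^{\lambda t}X_\lambda$ and $u=e^{\lambda t}$ gives $(1+|\lambda|)|G(\lambda)|\le C$ there. As before, $G$ is real on the real axis, $G(0)=g_0$, and \eqref{eq:beam-energy} gives $\Real(i\beta G(i\beta))\ge0$. The transfer functions of all beam meshes thus form a family admissible in Proposition~\ref{prop:zero}.

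The history of an eigenvector is $z_j=y(1-(1+h\lambda)^{-j})$. In $\Real\lambda>-\min\{\alpha,1\}$, the elimination used for Theorem~\ref{thm:rate} therefore leads to the characteristic function \eqref{eq:Delta} with step $h$. Proposition~\ref{prop:zero} gives the dominant simple eigenvalue, which determines the decay rate in finite dimension.
\end{proof}

\section{Conclusion}

The common time scale $S$ found in \cite{Bomisso} covers two different behaviors. In the truncated beam, the stored history leaves by time $S$ and returns only through the static response of the tip. Each passage costs a factor of order $S^{-p}$, and the decay rate is asymptotic to $p\log S/S$. In the Galerkin scheme with distributed damping and a uniform history mesh, waves with three cells per wavelength remain in a layer of width $h^{1/3}S^{2/3}$ at the end of the history. They fix the rate near $(p+1)/(2(1+S))$. Upwinding restores the true asymptotic rate.

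These results concern spectra and operator norms, and do not exclude accurate approximation of an individual smooth solution. We have not determined the staircase at integer values of $\tau$. For nonuniform $\mathbb P_1$ history meshes we prove only the bound of Proposition~\ref{prop:lyapunov}, which shows that uniform meshes are the slowest to leading order.

\end{document}
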